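\documentclass[a4paper,aps,amssymb,amsmath,twocolumn]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{physics,amsthm,mathtools,dsfont,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Storage and retrieval of von Neumann measurements\\
with bounded quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to universal constants, how well an unknown von Neumann
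measurement of dimension $d$ can be learned from $N$ uses when only $q$ qubits
of working memory are passed from one use to the next. Classical memory and
feedback are free, and so are quantum systems put aside until retrieval. The
optimal average infidelity is
$\Theta\big(\min\{1,\,d^2/N,\,d^5/(\min\{q,d\}N^2)\}\big)$, where the last
term is absent for $q=0$. Thus one qubit of memory gives the $1/N^2$ scaling
in every fixed dimension, and for $d=2$ two-qubit entangled states suffice.
However, for $N\gg d^2$, coming within a constant factor of the unrestricted
optimum takes $\Theta(d)$ qubits, which is exponential in the number of qubits
being measured. This holds for all adaptive schemes, in contrast to unitary
channels, for which $\lceil\log_2d\rceil$ qubits are known to suffice. It also
follows that port-based teleportation with $N\gg d^2$ ports and error
$O(d^4/N^2)$ requires a pure resource state to have bond dimension
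$2^{\Omega(d)}$.
\end{abstract}
\maketitle

\section{Introduction}

In storage and retrieval, a learner interacts $N$ times with an unknown device
and must imitate it later, when the device is no longer available. The task
was formulated for unitary channels in~\cite{bisio2010} and for von Neumann
measurements in~\cite{bisio2011}. A measurement differs from a unitary channel
in that it destroys its input and returns only a label. Any coherence between
two of its uses must therefore be carried by the learner's own memory.

Lewandowska, Kukulski, Pawela and Pucha{\l}a~\cite{source} proved that, with
unlimited quantum memory and in fixed dimension $d$, the optimal average
infidelity of measurement learning is $\Theta(1/N^2)$. Indefinite causal order
does not change this rate~\cite{causal}. Their scheme is based on
deterministic port-based teleportation (DPBT)~\cite{ishizaka} and starts from
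an entangled state of $2N$ qudits. Combined with the results
of~\cite{yrc,yoshida}, it gives infidelity $O(d^4/N^2)$ for large $N$. For
$d=2$ they also proposed the pretty good learning scheme (PGLS), which needs
only two-qubit entangled states but has infidelity $\Theta(1/N)$. The gap
between these two schemes raises the question of how much quantum memory a
given fidelity requires.

For unitary channels very little is required. Haah, Kothari, O'Donnell and
Tang~\cite{hkot} reach the optimal rate with an adaptive algorithm acting on a
single qudit. Memory matters when feedback is forbidden, as shown
in~\cite{nonadaptive}, the work closest to ours. It proves a query lower bound
for \emph{nonadaptive} unitary tomography that depends on the square root of
the number of available qubits. It also gives an ancilla-free algorithm with
$O(d^{5/2}/\delta)$ queries for accuracy $\delta=O(d^{-1/2})$. In view
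of~\cite{hkot}, that lower bound cannot extend to adaptive algorithms.

Limited memory has also been studied for state tomography with measurements on
$t$ copies at a time~\cite{cll}, for process tomography with no quantum
memory~\cite{bgm}, and for estimating observables with a small persistent
memory~\cite{taoshen}. For measurements, Ref.~\cite{turobos} bounds the size
of the finished program in exact heralded retrieval. That is a different
resource from the memory used while the device is being queried.

In this work we find the optimal infidelity of measurement learning, up to
universal constants, as a function of $d$, $N$ and the number $q$ of qubits of
working memory. The first qubit changes the asymptotic rate from $d^2/N$ to
$d^5/N^2$. Further qubits reduce it in proportion to $1/q$, until it saturates
at $q=d$. Unlike in the unitary case, adaptivity cannot replace the missing
qubits. For this reason the converse cannot be obtained by replacing the
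measurement with a unitary channel, as was done in~\cite{source,causal}. Its
main ingredient is an inequality that exploits the classical output of the
device (Lemma~\ref{lem:growth}).

The paper is organized in the following way. Section~\ref{sec:formulation}
defines the model and states the main result (Theorem~\ref{thm}).
Section~\ref{sec:bounds} outlines the lower and upper bounds on the fidelity.
Section~\ref{sec:special} applies them to qubit measurements and to port-based
teleportation, and Section~\ref{sec:conclusion} lists open questions. The
complete proofs are in the appendices.

\section{Problem formulation}\label{sec:formulation}

\subsection{Mathematical framework}

Let $\HH_d=\C^d$ with $d\ge2$. The operator norm is denoted by
$\|\cdot\|_\infty$ and the Hilbert--Schmidt norm by $\|\cdot\|_2$. For a square
matrix we put $\mathrm{Im}\,W=(W-W^\dagger)/(2\ii)$. The letters $c$ and $C$
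stand for positive universal constants that may change from line to line. The
constants hidden in $O$, $\Omega$ and $\Theta$ are universal as well.
Information is measured in nats.

A unitary matrix $U$ defines the von Neumann measurement $\PP_U$ with effects
$P_{U,i}=U\ketbra{i}U^\dagger$, $i=0,\dots,d-1$. It returns the label $i$ and
no post-measurement state. The phases of the columns of $U$ are irrelevant, so
we use the pseudometrics
\begin{equation}
\begin{split}
\dist(U,V)&=d^{-1/2}\min_D\|UD-V\|_2,\\
\dist_\infty(U,V)&=\min_D\|UD-V\|_\infty,
\end{split}
\end{equation}
where $D$ ranges over diagonal unitary matrices. We have
$\dist\le\dist_\infty\le2$.

We need two standard facts about the sub-Gaussian norm $\|\cdot\|_{\psi_2}$.
Their complex versions follow by separating real and imaginary parts.
\begin{enumerate}
\item[(S1)] Let $H$ be a random $d_1\times d_2$ matrix with
$\|\bra{x}H\ket{y}\|_{\psi_2}\le K$ for all unit vectors $x,y$. Then
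$\E\|H\|_\infty^2\le CK^2(d_1+d_2)$. This is the net argument
of~\cite[Theorem~4.4.5]{hdp}. It applies in particular to independent centered
sub-Gaussian entries.
\item[(S2)] Let $z_1,\dots,z_L\in\C^d$, $L\ge d$, be independent copies of a
vector $z$ with $\|\braket{x}{z}\|_{\psi_2}=O(1)$ for all unit $x$. With
probability at least $1-2e^{-5d}$, the matrix $L^{-1}\sum_l\ketbra{z_l}$ is
within $C\sqrt{d/L}$ of $\E\ketbra{z}$ in operator
norm~\cite[Remark~5.40]{vershynin}.
\end{enumerate}

\subsection{Learning setup}\label{sec:setup}

A \emph{learning scheme with $q$ qubits of working memory} has a register
$\MM=\HH_{2^q}$, initially in the state $\ket{0}$, and an unlimited classical
record. It may use classical randomness. The storage consists of $N$ rounds,
and round $t$ has two steps.
\begin{enumerate}
\item An instrument with finitely many outcomes, chosen according to the
record, maps $\MM$ to $\HH_d\otimes\MM\otimes\Ar_t$.
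\item The probe $\HH_d$ is measured by the black box $\PP_U$.
\end{enumerate}
Both outcomes are appended to the record. The systems $\Ar_1,\dots,\Ar_N$ form
the \emph{archive}. They have arbitrary finite dimensions and are left
untouched until the storage ends. The retrieval is a measurement $\{R_i\}_i$,
chosen according to the record, that acts on the input state, on $\MM$ and on
the whole archive. Averaged over records, it induces a measurement
$\QQ_U=\{Q_{U,i}\}_i$ on the input.

Thus $q$ counts only the qubits that are kept across one use of the box and
are available for preparing later probes. They may stay coherent throughout
the storage. Every learning network of~\cite{source} has this form for a
sufficiently large $q$. The PGLS has $q=0$, because it sends one half of each
entangled pair to the archive and its majority vote can be left to the
retrieval.

We use the figure of merit of~\cite{bisio2011,source},
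\begin{equation}
\FF_d(\PP_U,\QQ_U)=\frac1d\sum_i\tr(P_{U,i}Q_{U,i}).
\end{equation}
Its Haar average over $U$ for a scheme $\LL$ is $\FF_d^{\rm avg}(\LL)$. We
write $F_d(N,q)$ for the supremum of $\FF_d^{\rm avg}(\LL)$ over schemes with
$N$ rounds and $q$ qubits of working memory, and put
$F_d(N,\infty)=\sup_qF_d(N,q)$. Since
$\dist(U,V)^2=\frac2d\sum_i(1-|(U^\dagger V)_{ii}|)$, we have
\begin{equation}\label{eq:fid-dist}
1-\FF_d(\PP_U,\PP_V)\le\dist(U,V)^2 .
\end{equation}

\begin{theorem}\label{thm}
For integers $d\ge2$, $N\ge1$ and $q\ge0$ let
\begin{equation}
\EE(d,N,q)=\min\left\{1,\ \frac{d^2}{N},\
\frac{d^5}{\min\{q,d\}\,N^2}\right\},
\end{equation}
where the last term is omitted for $q=0$. There are universal constants
$c,C>0$ such that
\begin{equation}
c\,\EE(d,N,q)\le1-F_d(N,q)\le C\,\EE(d,N,q).
\end{equation}
Infidelity at most $C\,\EE(d,N,q)$ is achieved for every $U$ by a scheme that
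has no archive and produces a classical estimate of $\PP_U$.
\end{theorem}

Equivalently, for $1\le q\le d$ and $\varepsilon$ below a universal constant,
the number of uses needed for infidelity $\varepsilon$ is
\begin{equation}
\Theta\left(\min\left\{\frac{d^2}{\varepsilon},\
\frac{d^{5/2}}{\sqrt{q\varepsilon}}\right\}\right).
\end{equation}

\section{Fidelity bounds}\label{sec:bounds}

Here we state the main lemmas and explain how they fit together.
Appendix~\ref{app:lower} proves the lower bound on the fidelity and
Appendix~\ref{app:upper} proves the upper bound.

\subsection{Lower bound}\label{sec:lower}

As in the bootstrapping method of~\cite{hkot}, we keep an estimate $V$ of $U$
and halve its error repeatedly. The early stages need no quantum memory. They
use the following adaptation of the base tomography of~\cite{hkot}.

\begin{lemma}\label{lem:base}
For $0<\delta\le1$ there is a procedure with no quantum memory that uses the
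box $O(d^2/\delta^2)$ times and returns a unitary $V'$ such that
$\dist_\infty(U,V')\le\delta$ with probability at least $3/4$.
\end{lemma}

In~\cite{hkot} the remaining error is amplified by taking powers of the
residual unitary, which cannot be done with a measurement. We accumulate the
error in the phases of the working memory instead. Label the basis of $\MM$ by
$s\in\{\pm1\}^q$. One \emph{run} of length $n$ is the following algorithm.
\begin{enumerate}
\item Draw independent uniform angles $\alpha_0,\dots,\alpha_{d-1}$ and a
$d\times q$ matrix $G$ of independent uniform signs. Put
\begin{equation}
\begin{split}
\theta_j(s)&=\alpha_j+\frac1{2\sqrt q}\sum_{k=1}^qG_{jk}s_k,\\
\ket{\varphi_s}&=d^{-1/2}\sum_je^{\ii\theta_j(s)}\ket{j}.
\end{split}
\end{equation}
\item Prepare $\MM$ in the state $2^{-q/2}\sum_s\ket{s}$.
\item Repeat $n$ times: controlled on $s$, prepare the probe
$V\ket{\varphi_s}$ and send it to the box. If the label is $i$, multiply
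$\ket{s}$ by $e^{-\ii\theta_i(s)}$.
\item Measure $\ii\ketbra{+1}{-1}-\ii\ketbra{-1}{+1}$ on every qubit of $\MM$,
obtaining $Y_1,\dots,Y_q\in\{\pm1\}$.
\end{enumerate}

If $V=U$, the labels reveal nothing about $s$ and step~3 leaves the memory
unchanged. Suppose now that $\dist(U,V)\approx\delta$. Then each use rotates
each qubit by an angle of order $\delta/\sqrt{qd}$ and dephases it by an amount
of order $\delta^2/q$. The rotation dominates when
$\delta\lesssim\sqrt{q/d}$. In that range a run of length
$n\approx\sqrt{qd}/\delta$ gives $q$ informative bits, and about $d^2/q$ runs
improve all the parameters of $\PP_U$.

Reading one linear functional from each part of a phase register is the idea
of Jordan's gradient algorithm~\cite{jordan}, which was applied to tomography
in~\cite{acgn}. The correction in step~3 is a form of error correction for
metrology~\cite{zhoujiang}.

\begin{lemma}\label{lem:refine}
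Let $c_0=10^{-4}$, $1\le q\le d$ and $0<\delta\le c_0\sqrt{q/d}$. Suppose that
a unitary $V$ is given with $\dist_\infty(U,V)\le c_0/3$ and
$\dist(U,V)\le\delta$. There is a procedure with $q$ qubits of working memory
and no archive that uses the box $O\big(d^{5/2}/(\delta\sqrt q)\big)$ times
and returns a unitary $V'$ such that $\dist(U,V')\le\delta/12$ with
probability at least $3/4$.
\end{lemma}

Iterating the two lemmas gives $F_d(N,q)\ge1-C\,\EE(d,N,q)$.

\subsection{Upper bound}\label{sec:upper}

Without lowering the average fidelity, we may fix the classical randomness and
add the Kraus index of every instrument to the record. After a record $h$, the
instrument then has one Kraus operator $T_{h,o}$ for each outcome $o$, and
$\sum_oT_{h,o}^\dagger T_{h,o}=\Id$.

We extend the scheme to an arbitrary complex $d\times d$ matrix $Z$ by letting
a round with outcomes $(o,i)$ act as
\begin{equation}
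(\bra{i}Z\otimes\Id)\,T_{h,o}.
\end{equation}
The true box corresponds to $Z=U^\dagger$. For a sequence $y$ of outcomes of
consecutive rounds following the record $h$, let $K_{y|h}(Z)$ be the product
of these operators. It maps $\MM$ to the tensor product of $\MM$ and the
archive systems of those rounds. Its entries are holomorphic polynomials in
$Z$. For a non-unitary $Z$ the total norm is not preserved, and the next lemma
bounds its growth.

\begin{lemma}\label{lem:growth}
Let $U$ be unitary, and let $\Delta$ have independent circular complex
Gaussian entries with mean zero and $\E|\Delta_{ij}|^2=\sigma^2$. Suppose that
$8n\sigma^2\le1$. For every record $h$ and every unit vector $\xi\in\MM$,
\begin{equation}
\E\sum_y\big\|K_{y|h}(U^\dagger+\Delta)\,\xi\big\|^2\le e^{8\sigma^2n(n+2d)},
\end{equation}
where $y$ ranges over the outcomes of the next $n$ rounds.
\end{lemma}

The bound does not depend on $q$, and the term $\sigma^2n^2$ carries no factor
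of $d$. This is where measurements differ from unitary channels. With a
unitary box one could form $(\Id+\Delta)^n$ and keep adding amplitudes along
all $d$ coordinates of a vector, which produces a term of order
$\sigma^2n^2d$.

To use the lemma, we cut the storage into blocks of $n$ rounds and charge at
most $q$ nats for each cut, as in quantum time--space tradeoffs~\cite{ksw}. We
compare the true process with the one driven by $U^\dagger+\Delta$, normalized
block by block. The amplitudes are holomorphic, so the mean of their logarithm
cannot decrease under this perturbation, and only the normalization has to be
paid for. It follows that the scheme learns at most
\begin{equation}
O\left(N\Big[\frac qn+\sigma^2(n+d)\Big]\right)
\end{equation}
nats about $U$ beyond what $U^\dagger+\Delta$ reveals. Infidelity
$\varepsilon$ requires $\Omega(d^2)$ such nats at
$\sigma^2\approx\varepsilon/d$. The choice $n\approx1+\sqrt q/\sigma$ gives
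\begin{equation}
d^2\le CN\big(\sqrt{q\varepsilon/d}+\varepsilon\big),
\end{equation}
which is the claim for $q\le d$. A simpler normalization covers $q>d$.

\begin{corollary}\label{cor:memory}
There is a universal constant $C$ with the following property. If $K\ge1$,
$N\ge CKd^2$ and
\begin{equation}
1-F_d(N,q)\le K\big(1-F_d(N,\infty)\big),
\end{equation}
then $q\ge d/(CK)$. Conversely,
$1-F_d(N,d)\le C\big(1-F_d(N,\infty)\big)$ for all $N$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm}, the assumption gives $\EE(d,N,q)\le C'Kd^4/N^2$ with a
universal $C'\ge1$. For $N>C'Kd^2$ the first two terms in $\EE$ exceed this
value, so the third term does not. This gives $q\ge d/(C'K)$. The second claim
holds because $\EE$ is constant in $q$ for $q\ge d$.
\end{proof}

If the box applied $U^\dagger$ and returned the system without measuring it,
then $\lceil\log_2d\rceil$ qubits would give infidelity
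$O(d^4/N^2)$~\cite[Theorem~1.1]{hkot}. The same rate is available for the
measurement, but it takes exponentially more memory.

\section{Special cases}\label{sec:special}

\subsection{Qubit case}

\begin{corollary}
We have $F_2(N,0)=1-\Theta(1/N)$ and $F_2(N,1)=1-\Theta(1/N^2)$. The second
rate is achieved by a scheme that never holds more than two qubits, including
the probe.
\end{corollary}

Hence the PGLS has the best possible order among schemes with $q=0$, even with
classical feedback. Its use of two-qubit states is not what limits it.
Two-qubit states give the same order as DPBT, provided that one memory qubit
is entangled with many probes in turn.

A one-parameter example shows the mechanism. Let
$U^\dagger=e^{\ii\vartheta\sigma_x}$ and, controlled on $s=\pm1$, prepare the
probe $(\ket0+s\ket1)/\sqrt2$. The label $i$ multiplies $\ket{s}$ by
$s^ie^{\ii s\vartheta}/\sqrt2$. The sign is known and can be removed, so $n$
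uses leave a relative phase $2n\vartheta$. For a single parameter,
amplification of this kind is well known~\cite{ji2006,ji2008,zhoujiang}.

\subsection{Learning based on port-based teleportation}

Consider a DPBT protocol with a pure resource state on
$A_1B_1\cdots A_NB_N$. The $B_t$ are the $d$-dimensional ports, and the
sender's systems $A_t$ have arbitrary finite dimensions. The \emph{bond
dimension} $\chi$ is the largest Schmidt rank between $A_1B_1\cdots A_tB_t$
and the remaining systems, over all $t$.

\begin{corollary}
The entanglement fidelity $F_*$ of such a protocol satisfies
\begin{equation}
1-F_*\ge c\,\EE\big(d,N,\lceil\log_2\chi\rceil\big).
\end{equation}
In particular, if $K\ge1$, $N\ge CKd^2$ and $1-F_*\le Kd^4/N^2$, then
$\lceil\log_2\chi\rceil\ge d/(CK)$.
\end{corollary}

\begin{proof}
The resource can be generated one pair $A_tB_t$ at a time by isometries with a
$\chi$-dimensional memory~\cite{schon}. We send $B_t$ to the box and $A_t$ to
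the archive. Following~\cite{source}, the retrieval performs the sender's
measurement and returns the label of the selected port. This implements the
teleportation channel followed by $\PP_U$. So $\FF_d^{\rm avg}$ is the average
pure-state fidelity of that channel, which is $(dF_*+1)/(d+1)\ge F_*$. Now
apply Theorem~\ref{thm} and argue as in Corollary~\ref{cor:memory}.
\end{proof}

\section{Conclusions and discussion}\label{sec:conclusion}

We have found the order of the optimal infidelity of measurement learning for
every dimension, number of uses and size of the working memory. For
$1\le q\le d$ there are three regimes. The infidelity is of constant order up
to $N\approx d^2$. It then falls as $d^2/N$ up to $N\approx d^3/q$, and in
this range quantum memory gains at most a constant factor. Beyond that point
it falls as $d^5/(qN^2)$. In all three regimes an unlimited archive with a
coherent retrieval also gains at most a constant factor.

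We have not optimized the constants, and the scheme assumes noiseless
operations. The leading constant at fixed $d$ and $q$ remains open, even for
$d=2$ and $q=1$. It would also be interesting to know how much working memory
is needed for the probabilistic exact retrieval discussed
in~\cite{source,turobos}, where a classical estimate cannot serve as the
program.

\onecolumngrid
\appendix

\section{Proof of lower bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:base}}

Let $L=\lceil C_1d/\delta^2\rceil$ with a sufficiently large universal $C_1$,
and write $u_i=U\ket{i}$. We send $2dL$ independent Haar-random pure states
$\varphi$ to the box. The labels are uniformly distributed. By the Chernoff
bound, every label occurs at least $L$ times, except with probability
$de^{-L/4}$. For each label we keep the descriptions of the first $L$ probes
that produced it. For the analysis, we imagine that the sampling continues
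until these probes exist. They are then independent.

Given the label $i$, the probe has density $d|\braket{u_i}{\varphi}|^2$ with
respect to the Haar measure. Hence
$\E[\ketbra{\varphi}\mid i]=(\Id+P_{U,i})/(d+1)$. Under the Haar measure the
one-dimensional marginals of $\sqrt d\,\varphi$ have sub-Gaussian norm $O(1)$.
The density has second moment at most $2$, so by the Cauchy--Schwarz
inequality the same is true given $i$. Let
\begin{equation}
\widehat P_i=\frac{d+1}{L}\sum_{\varphi\text{ kept for }i}\ketbra{\varphi}-\Id .
\end{equation}
By (S2), except with probability $2de^{-5d}$, we have
$\|\widehat P_i-P_{U,i}\|_\infty\le r\coloneqq C\sqrt{d/L}\le1/2$ for all $i$.

Let $v_i$ be a unit eigenvector for the largest eigenvalue of $\widehat P_i$,
which is almost surely simple. Choose its phase so that
$v_i=\sqrt{1-t_i^2}\,u_i+t_iw_i$, where $t_i\ge0$ and $w_i$ is a unit vector
orthogonal to $u_i$. On the above event the eigenvalue is at least $1-r$.
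Projecting the eigenvalue equation onto $u_i^\perp$ then gives $t_i\le2r$.

The distribution of the probes with label $i$ is invariant under the unitary
matrices that fix $u_i$. Therefore the $w_i$ are independent and uniform on
the unit spheres of $u_i^\perp$. Let $H$ be the matrix with columns $w_i$. For
unit vectors $x,y$, the variable $\bra{x}H\ket{y}=\sum_iy_i\braket{x}{w_i}$ is
a sum of independent centered terms and has sub-Gaussian norm $O(d^{-1/2})$.
By (S1) and Markov's inequality, $\|H\|_\infty\le C$ with probability at least
$9/10$.

All these events hold together with probability at least $3/4$. In that case
the matrix $\widetilde V$ with columns $v_i$ satisfies
\begin{equation}
\|\widetilde V-U\|_\infty\le(1+\|H\|_\infty)\max_it_i\le\delta/2 ,
\end{equation}
and its unitary polar factor is within $\delta$ of $U$. The learner knows
$\widetilde V$ only up to the phases of its columns. Changing these phases
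multiplies the polar factor on the right by a diagonal unitary matrix, which
does not affect $\dist_\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:refine}}

We start with a moment bound.

\begin{lemma}\label{lem:moments}
Let $\ket\varphi=d^{-1/2}\sum_jz_j\ket j$, where the $z_j$ are independent and
uniform on the unit circle. For any matrix $H$, the variable
$\zeta=\bra\varphi H\ket\varphi-\tr(H)/d$ satisfies
$\E|\zeta|^2\le\|H\|_2^2/d^2$ and $\E|\zeta|^4\le24\|H\|_2^4/d^4$.
\end{lemma}

\begin{proof}
We have $\zeta=d^{-1}\sum_{i\ne j}H_{ij}\bar z_iz_j$, so we may assume that
$H$ has zero diagonal. The functions $\bar z_iz_j$ with $i\ne j$ are
orthonormal, which gives the first bound. In $\E\,\zeta^2\bar\zeta^2$ the term
$H_{i_1j_1}H_{i_2j_2}\bar H_{i_3j_3}\bar H_{i_4j_4}$ survives only if
$(j_1,j_2,i_3,i_4)$ is a permutation of $(i_1,i_2,j_3,j_4)$. For each of the
$24$ permutations, the sum of the moduli of these terms is a product of traces
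of words in the matrix $(|H_{ij}|)$ and its transpose, of total length four. A
word of length one has trace zero. A word of length $l\ge2$ has trace at most
$\|H\|_2^l$.
\end{proof}

Choose the phases of the columns of $U$ so that $W=U^\dagger V$ has a
nonnegative diagonal. Put $A=W-\Id$ and $S=\mathrm{Im}\,W$. Then $S$ has zero
diagonal, and
\begin{equation}
\|A\|_2\le\delta\sqrt d,\qquad\|A\|_\infty\le c_0 .
\end{equation}
The first bound holds because these phases attain the minimum in $\dist$. For
the second, some choice of phases gives a matrix within $c_0/3$ of $\Id$. The
phase factors of its diagonal entries are within $2c_0/3$ of $1$, so removing
them moves the matrix by at most $2c_0/3$. We set
\begin{equation}
\beta=\frac1{2\sqrt q},\qquad b=2\delta\sqrt{d/q}\le2c_0,\qquad
n=\lfloor c_0d/b\rfloor\ge1,
\end{equation}
and analyze one run of length $n$ as defined in Section~\ref{sec:lower}.

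\medskip\noindent\emph{Action on the memory.}
Let $D_s=\diag(e^{\ii\theta_j(s)})_j$ and
$\ket{r_s}=D_s^\dagger W\ket{\varphi_s}$. One repetition of step~3 with label
$i$ multiplies $\ket s$ by $\braket{i}{r_s}$. Summed over the labels, it
multiplies $\ketbra{s}{s'}$ by $m(s,s')=\braket{r_{s'}}{r_s}$, and
$|m(s,s')|\le1$. Call $(s,s')$ a \emph{$k$-pair} if $s_k=1$, $s'_k=-1$ and the
other coordinates agree. Then
\begin{equation}\label{eq:Yk}
\E[Y_k\mid\alpha,G]=2^{-(q-1)}\sum_{k\text{-pairs}}\mathrm{Im}\,\big(m(s,s')^n\big) .
\end{equation}

Fix $G$ and a $k$-pair. We have $D_s=\Gamma D_{s'}$, where
$\Gamma=\diag(e^{\ii\gamma_j})_j$ and $\gamma_j=G_{jk}/\sqrt q$. With
$B=\Gamma^\dagger W\Gamma-W$ this gives
\begin{equation}
m-1=\bra{\varphi_{s'}}W^\dagger B\ket{\varphi_{s'}},\qquad
B_{ij}=A_{ij}\big(e^{\ii(\gamma_j-\gamma_i)}-1\big),\qquad\|B\|_2\le b .
\end{equation}
Since $B$ has zero diagonal,
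\begin{equation}\label{eq:trace}
\tr(A^\dagger B)=\tr(W^\dagger B)
=\sum_{i,j}|W_{ij}|^2\big(e^{\ii(\gamma_j-\gamma_i)}-1\big)=-\tfrac12\|B\|_2^2 .
\end{equation}
The imaginary part of the sum vanishes because
$\sin(\gamma_j-\gamma_i)=\frac12\sin(2/\sqrt q)(G_{jk}-G_{ik})$ and the matrix
$(|W_{ij}|^2)$ is doubly stochastic.

As $\alpha$ varies, the phases of $\varphi_{s'}$ are independent and uniform.
Lemma~\ref{lem:moments}, Eq.~\eqref{eq:trace} and $b\le1$ give
\begin{equation}
\|m-1\|_{L^4}\le\frac{b^2}{2d}+\frac{24^{1/4}b}{d}\le\frac{3b}d,\qquad
\big\|\mathrm{Im}\bra{\varphi_{s'}}A^\dagger B\ket{\varphi_{s'}}\big\|_{L^2}
\le\frac{c_0b}{d}.
\end{equation}
Define
\begin{equation}
\ell(s,s')=\mathrm{Im}\bra{\varphi_{s'}}B\ket{\varphi_{s'}}
=\bra{\varphi_s}S\ket{\varphi_s}-\bra{\varphi_{s'}}S\ket{\varphi_{s'}} ,
\end{equation}
so that
$\mathrm{Im}\,m=\ell+\mathrm{Im}\bra{\varphi_{s'}}A^\dagger B\ket{\varphi_{s'}}$.
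On the unit disc, Taylor's formula gives $|m^n-1-n(m-1)|\le n^2|m-1|^2/2$.
Using $nb/d\le c_0$, we obtain
\begin{equation}\label{eq:linear}
\|\mathrm{Im}(m^n)-n\ell\|_{L^2}\le\frac{9n^2b^2}{2d^2}+\frac{c_0nb}{d}
\le\frac{11c_0nb}{2d}.
\end{equation}
This holds for every $G$, and hence also in $L^2$ of the joint distribution of
$(\alpha,G)$.

\medskip\noindent\emph{The estimator.}
For each fixed $k$, the functions
\begin{equation}
\chi_{k,ij}=\frac{G_{jk}-G_{ik}}{\sqrt2}\,e^{\ii(\alpha_j-\alpha_i)},
\qquad i\ne j,
\end{equation}
are orthonormal. Since
$2\sin(\beta(G_{jk}-G_{ik}))=(G_{jk}-G_{ik})\sin2\beta$, every $k$-pair
satisfies
\begin{equation}
\ell=\frac{\ii\sqrt2\sin2\beta}{d}\sum_{i\ne j}S_{ij}\,\chi_{k,ij}
\prod_{l\ne k}e^{\ii\beta s_l(G_{jl}-G_{il})}.
\end{equation}
Averaging first over $\alpha$ and then over $G$ yields
\begin{equation}\label{eq:coefficient}
\E[\ell\,\bar\chi_{k,ij}]=\frac{\ii\omega}{d}S_{ij},\qquad
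\omega=\sqrt2\,\sin(2\beta)\cos^{2q-2}\beta\ge\frac1{2\sqrt q}.
\end{equation}
For the inequality we used $\sin2\beta\ge\sin(1)/\sqrt q$ and
$\cos^{2q-2}\beta\ge1-q\beta^2=3/4$.

From one run we form the matrix $X$ with zero diagonal and off-diagonal
entries
\begin{equation}
X_{ij}=\frac{d}{\ii\omega nq}\sum_{k=1}^qY_k\bar\chi_{k,ij}.
\end{equation}
We combine Eqs.~\eqref{eq:Yk} and~\eqref{eq:coefficient}, and apply Bessel's
inequality to the remainder in Eq.~\eqref{eq:linear} for each $k$ and each
$k$-pair. This bounds the bias by
\begin{equation}
\|\E X-S\|_2\le\frac{d}{\omega n}\cdot\frac{11c_0nb}{2d}
\le22c_0\,\delta\sqrt d .
\end{equation}
For the second moment let $g=GY\in\mathbb R^d$. Then
$\frac12\sum_{i,j}(g_j-g_i)^2\le d\|g\|^2\le dq\|G\|_\infty^2$, whatever the
outcomes $Y$ are. By (S1), $q\le d$ and $n\ge c_0d/(2b)$,
\begin{equation}
\E\|X\|_2^2\le\frac{d^3\,\E\|G\|_\infty^2}{\omega^2n^2q}
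\le\frac{Cd^4}{n^2}\le\frac{Cd^3\delta^2}{q}.
\end{equation}

Let $\widehat S$ be the mean of $X$ over $\lceil C_2d^2/q\rceil$ independent
runs, with a sufficiently large universal $C_2$. By Chebyshev's inequality,
$\|\widehat S-\E X\|_2\le\delta\sqrt d/100$ with probability at least $3/4$.
In that case $\|\widehat S-S\|_2\le\delta\sqrt d/48$. The number of uses is
$O(nd^2/q)=O\big(d^{5/2}/(\delta\sqrt q)\big)$.

\medskip\noindent\emph{The new estimate.}
Among the unitary matrices $\widehat W$ with
$\|\widehat W-\Id\|_\infty\le1/2$, choose one that minimizes
$\|\mathrm{Im}\,\widehat W-\widehat S\|_2$. The matrix $W$ is a candidate, so
$\|\mathrm{Im}\,\widehat W-S\|_2\le\delta\sqrt d/24$. Unitarity gives
$A=\ii S-A^\dagger A/2$, and similarly for $\widehat A=\widehat W-\Id$. Hence
\begin{equation}
\|\widehat A-A\|_2\le\|\mathrm{Im}\,\widehat W-S\|_2
+\tfrac12\big(\|\widehat A\|_\infty+\|A\|_\infty\big)\|\widehat A-A\|_2 ,
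\end{equation}
and so $\|\widehat W-W\|_2\le\delta\sqrt d/12$. As $U=VW^\dagger$, the output
$V'=V\widehat W^\dagger$ satisfies $\dist(U,V')\le\delta/12$. \qed

\subsection{Iteration}

We may assume $q\le d$, since additional qubits can be ignored. Let
\begin{equation}
T(\delta)=\min\left\{\frac{d^2}{\delta^2},\ \frac{d^{5/2}}{\delta\sqrt q}\right\},
\end{equation}
with the second term omitted for $q=0$. Then $T(\delta/2)\ge2T(\delta)$ and
$T(2)=d^2/4$.

We use the usual median trick. Suppose that a procedure returns a point within
$r$ of $U$, in some pseudometric, with probability at least $3/4$. Repeat it
$O(\ln(1/\eta))$ times, where $\eta\le1/2$, and select an output that is
within $2r$ of more than half of the outputs. Except with probability $\eta$,
such an output exists and is within $3r$ of $U$.

Fix $J\ge1$ and put $\delta_j=2^{1-j}$. By Lemma~\ref{lem:base} and the median
trick, $O(Jd^2)$ uses give $V_0$ with $\dist_\infty(U,V_0)\le c_0/6$, except
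with probability $4^{-J}$. Stage $j=0,\dots,J-1$ consists of two steps.
\begin{enumerate}
\item If $\delta_j\le c_0\sqrt{q/d}$, use Lemma~\ref{lem:refine} with $V=V_j$
and $\delta=\delta_j$. Otherwise use Lemma~\ref{lem:base} with accuracy
$\delta_j/12$. In both cases one execution takes $O(T(\delta_j))$ uses. Apply
the median trick for $\dist$ with $\eta=8^{j-J}$, and call the result $V'$.
\item Let $V_{j+1}$ be a point nearest to $V'$, with respect to $\dist$, in
the compact set of unitary matrices
\begin{equation}
\mathcal K_j=\{V:\ \dist_\infty(V,V_0)\le c_0/6,\ \dist(V,V_j)\le\delta_j\}.
\end{equation}
This set is nonempty because it contains $V_j$.
\end{enumerate}

Say that stage $j$ succeeds if $\dist(U,V')\le\delta_j/4$. We claim that
$U\in\mathcal K_j$ whenever $V_0$ is correct and the stages before $j$ have
succeeded. This is clear for $j=0$. If $U\in\mathcal K_j$ and stage $j$
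succeeds, then $\dist(U,V_{j+1})\le2\dist(U,V')\le\delta_{j+1}$, which proves
the claim. Moreover, $U\in\mathcal K_j$ implies
$\dist_\infty(U,V_j)\le c_0/3$ and $\dist(U,V_j)\le\delta_j$. The hypotheses
of the lemma in use are then met, and stage $j$ fails with probability at most
$8^{j-J}$.

If the first failure occurs at stage $j$, then
$\dist(U,V_J)\le\delta_j+\sum_{l\ge j}\delta_l\le3\delta_j$. Therefore, for
every $U$,
\begin{equation}\label{eq:final-error}
\E\dist(U,V_J)^2\le4\cdot4^{-J}+\delta_J^2+\sum_{j<J}9\delta_j^2\,8^{j-J}
\le11\delta_J^2 .
\end{equation}
The total number of uses is
$O\big(Jd^2+\sum_{j<J}(J-j)T(\delta_j)\big)\le C_3T(\delta_J)$ for a universal
$C_3$.

If $N<C_3T(\delta_1)=C_3d^2$, then $\EE(d,N,q)$ is bounded below by a
universal constant and there is nothing to prove. Otherwise take the largest
$J$ with $C_3T(\delta_J)\le N$. Then $C_3T(\delta_J/2)>N$, which together with
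$\delta_J\le1$ gives $\delta_J^2\le C\,\EE(d,N,q)$. The retrieval applies
$\PP_{V_J}$. By Eqs.~\eqref{eq:fid-dist} and~\eqref{eq:final-error}, its
infidelity is at most $C\,\EE(d,N,q)$ for every $U$. The scheme never holds
any quantum system other than $\MM$ and one probe. \qed

\section{Proof of upper bound}\label{app:upper}

We use the form of the scheme described in Section~\ref{sec:upper}. For a
complete record $x$ put $\psi_x(Z)=K_{x|\emptyset}(Z)\ket0$. When the box is
$\PP_U$, the vector $\psi_x(U^\dagger)$ is the unnormalized state of the
memory and the archive, and its squared norm is the probability of $x$.

\subsection{Proof of Lemma~\ref{lem:growth}}

Let $f$ be a holomorphic polynomial in the entries of $\Delta$ with values in
a Hilbert space. For $\kappa\in(0,\infty)^d$ define
$\|f\|_\kappa^2=\E\|f(\Delta)\|^2$, where the entries of $\Delta$ are now
independent centered circular Gaussians with variance $1/\kappa_i$ in row $i$.
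Distinct monomials are orthogonal, so this norm is nonincreasing in each
$\kappa_i$.

The label $i$ involves only row $i$ of $\Delta$. The next lemma shows that its
effect is controlled by reducing the variance of that row alone. We write
$e_i$ for the $i$th coordinate vector.

\begin{lemma}\label{lem:step}
Let $f=\sum_j\ket j\otimes f_j$ be a holomorphic polynomial as above. For
every $i$ and every $\eta>0$,
\begin{equation}
\Big\|f_i+\sum_j\Delta_{ij}f_j\Big\|_{\kappa+\eta e_i}^2
\le\|f_i\|_\kappa^2+\frac1\eta\|f\|_\kappa^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $z_j=\Delta_{ij}$, and absorb the $L^2$ space of the other rows into the
space of values. Let $\|\cdot\|_*$ be the Gaussian norm in $z$ with unit
variance, and let $f_j^{(k)}$ be the part of $f_j$ that is homogeneous of
degree $k$ in $z$. Then
$\|f_j\|_\kappa^2=\sum_k\kappa_i^{-k}\|f_j^{(k)}\|_*^2$. Put
\begin{equation}
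a_k=\|f_i^{(k)}\|_*,\qquad b_k^2=\sum_j\|f_j^{(k)}\|_*^2 .
\end{equation}

On holomorphic polynomials with the norm $\|\cdot\|_*$, the adjoint of
multiplication by $z_j$ is $\partial_j$. For $k\ge1$ let
$g=\sum_jz_jf_j^{(k-1)}$. Euler's identity gives
$\sum_j\|\partial_jg\|_*^2=k\|g\|_*^2$. Hence
$\|g\|_*^2=\sum_j\langle\partial_jg,f_j^{(k-1)}\rangle_*
\le\sqrt k\,\|g\|_*\,b_{k-1}$, that is, $\|g\|_*\le\sqrt k\,b_{k-1}$.

The contribution of degree $k\ge1$ to the left-hand side is therefore at most
\begin{equation}
\frac{(a_k+\sqrt k\,b_{k-1})^2}{(\kappa_i+\eta)^k}
\le\frac{a_k^2}{\kappa_i^k}+\frac{k\,b_{k-1}^2}{(\kappa_i+\eta)^k-\kappa_i^k}
\le\frac{a_k^2}{\kappa_i^k}+\frac{b_{k-1}^2}{\eta\,\kappa_i^{k-1}} .
\end{equation}
The first step is the Cauchy--Schwarz inequality, and the second uses
$(\kappa_i+\eta)^k-\kappa_i^k\ge k\eta\kappa_i^{k-1}$. Degree zero contributes
$a_0^2$. Summing over $k$ proves the lemma.
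\end{proof}

Because the labels are classical, we may use different variances on different
branches of the process. We will choose them so that no variance ever falls
below $\sigma^2$.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We have $U^\dagger+\Delta=(\Id+\Delta U)U^\dagger$, and $\Delta U$ has the
same distribution as $\Delta$. Absorbing $U^\dagger$ into the instruments, we
may assume $U=\Id$. Put
\begin{equation}
v=8\sigma^2,\qquad\lambda=nv\le1,\qquad L_t=2+6t/n .
\end{equation}
A branch after $t$ of the $n$ rounds carries the polynomial
$f(\Delta)=K_{y|h}(\Id+\Delta)\xi$. We will attach to it a vector $\mu$ with
$1\le\mu_i<L_t$ for all $i$, and the potential
\begin{equation}
\Phi=\|f\|_{\mu/v}^2\prod_i(L_t-\mu_i)^{-\lambda}.
\end{equation}
For $t=0$ we take $\mu=(1,\dots,1)$, so that $\Phi=1$. We show that each round
multiplies the sum of the potentials by at most $e^\lambda$.

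During an instrument we keep $\mu$ and $L_t$ unchanged. The sum of the
potentials is preserved, because $\sum_oT_o^\dagger T_o=\Id$. Now consider a
branch with a nonzero polynomial $f=\sum_j\ket j\otimes f_j$, just before its
probe is measured. Define
\begin{equation}
p_i=\frac{\|f_i\|_{\mu/v}^2}{\|f\|_{\mu/v}^2},\qquad g_i=L_{t+1}-\mu_i,\qquad
\tau_i=\frac1{np_i+2/g_i}.
\end{equation}
Then $\sum_ip_i=1$, $\tau_i\le g_i/2$ and $p_i\tau_i\le1/n$. The label $i$
produces the polynomial $f_i+\sum_j\Delta_{ij}f_j$. To it we attach
$\mu+\tau_ie_i$, whose entries are below $L_{t+1}$. By Lemma~\ref{lem:step}
with $\eta=\tau_i/v$, the new potentials $\Phi_i$ satisfy
\begin{equation}\label{eq:children}
\sum_i\Phi_i\le\|f\|_{\mu/v}^2\Big(\prod_jg_j^{-\lambda}\Big)
\sum_i\Big(p_i+\frac v{\tau_i}\Big)\Big(1-\frac{\tau_i}{g_i}\Big)^{-\lambda}.
\end{equation}
For $0\le u\le1/2$ and $0\le\lambda\le1$ we have
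$(1-u)^{-\lambda}\le1+2\lambda u$. So the $i$th term of the last sum is at
most
\begin{equation}
p_i+\frac v{\tau_i}+\frac{2\lambda p_i\tau_i}{g_i}+\frac{2\lambda v}{g_i}
\le(1+\lambda)p_i+\frac{6v}{g_i},
\end{equation}
and the sum itself is at most $\exp\big(\lambda+6v\sum_i1/g_i\big)$. The
increase from $L_t$ to $L_{t+1}$ compensates for the second term in this
exponent, since
\begin{equation}
g_j^{-\lambda}=(L_t-\mu_j)^{-\lambda}\Big(1-\frac6{ng_j}\Big)^{\lambda}
\le(L_t-\mu_j)^{-\lambda}e^{-6v/g_j}.
\end{equation}
Inserting both bounds into Eq.~\eqref{eq:children} gives
$\sum_i\Phi_i\le e^\lambda\Phi$.

After $n$ rounds the potentials sum to at most $e^{n\lambda}$, and
$1\le\mu_i<L_n=8$ on every branch. Thus every variance $v/\mu_i$ exceeds
$\sigma^2$, and $L_n-\mu_i\le7$. For entries of variance $\sigma^2$ we get
$\E\|f(\Delta)\|^2\le\|f\|_{\mu/v}^2\le7^{\lambda d}\Phi$. Summing over the
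branches gives the bound
$e^{n\lambda}7^{\lambda d}\le e^{\lambda(n+2d)}=e^{8\sigma^2n(n+2d)}$.
\end{proof}

\subsection{Information gained during the storage}

The next lemma bounds a mutual information by the divergence from a reference
distribution, a device familiar from~\cite{yangbarron}. Our reference is the
process driven by a non-unitary matrix.

\begin{lemma}\label{lem:information}
Let $V,U_1,\dots,U_M$ be unitary with $\|U_a-V\|_\infty\le\delta$. Let $a$ be
uniform and run the storage with the box $\PP_{U_a}$. Let $X$ consist of the
record and the outcome of a final measurement of the memory and the archive.
This measurement has finitely many outcomes and may depend on the record. For
$0<\sigma\le1/(16\sqrt d)$,
\begin{equation}
I(a:X)\le\frac{\delta^2d}{\sigma^2}+
\begin{cases}
N(9\sigma\sqrt q+20\sigma^2d)&\text{if }q\le d,\\
CN\sigma\sqrt d&\text{for every }q.
\end{cases}
\end{equation}
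\end{lemma}

\begin{proof}
Let $\Delta$ be as in Lemma~\ref{lem:growth} and independent of $(a,X)$. Put
$Z=U_a^\dagger+\Delta$. We have $I(a:X)\le I(a:Z)+I(a:X\mid Z)$. Comparison
with the Gaussian distribution centered at $V^\dagger$ gives
\begin{equation}
I(a:Z)\le\E\|U_a-V\|_2^2/\sigma^2\le\delta^2d/\sigma^2 .
\end{equation}

Write $X=(x,w)$, and let $E_{w|x}$ be the effects of the final measurement.
The vector $\phi_X(Z)=E_{w|x}^{1/2}\psi_x(Z)$ is a holomorphic polynomial in
$Z$, and $\Pr(X\mid a)=\|\phi_X(U_a^\dagger)\|^2$. Suppose that positive
numbers $\NN_x(Z)$ satisfy
\begin{equation}\label{eq:subprob}
\sum_x\|\psi_x(Z)\|^2/\NN_x(Z)\le1
\end{equation}
for almost every $Z$. Then $\|\phi_X(Z)\|^2/\NN_x(Z)$ is a subprobability
distribution of $X$ that depends only on $Z$. Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
I(a:X\mid Z)\le
\E\ln\frac{\|\phi_X(U_a^\dagger)\|^2}{\|\phi_X(U_a^\dagger+\Delta)\|^2}
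+\E\ln\NN_x(Z).
\end{equation}

The first term is at most zero. To see this, fix a pair $(a,X)$ of positive
probability. For every $\Delta$, the function
$\zeta\mapsto\ln\|\phi_X(U_a^\dagger+\zeta\Delta)\|^2$ is subharmonic on $\C$.
Its mean over $|\zeta|=1$ is therefore at least its value at $0$. For
$|\zeta|=1$ the matrix $\zeta\Delta$ has the same distribution as $\Delta$, so
averaging over $\Delta$ gives the claim. The expectations are finite, because
the logarithm of the modulus of a nonzero polynomial is integrable with
respect to a Gaussian measure. It remains to choose $\NN_x$.

For any $q$ we may take $\NN_x(Z)=\|Z\|_\infty^{2N}$, since each round
multiplies the total squared norm by at most $\|Z\|_\infty^2$. By (S1),
$\E\ln\NN_x(Z)\le2N\,\E\|\Delta\|_\infty\le CN\sigma\sqrt d$.

For $q\le d$ put $n=\lfloor\sqrt q/\sigma\rfloor+1$. Then
$8n\sigma^2\le8\sigma\sqrt q+8\sigma^2\le1$. Split the rounds into
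$\lceil N/n\rceil$ consecutive blocks of lengths $n_r\le n$. Let $h_r$ be the
record before block $r$ and let $y_r$ be the outcomes within it. Define
\begin{equation}
\NN_x(Z)=\prod_r\nu_{h_r}(Z),\qquad
\nu_{h_r}(Z)=\sum_y\|K_{y|h_r}(Z)\|_2^2 ,
\end{equation}
where $y$ ranges over the outcomes of block $r$. In the first block the
operators are restricted to the span of $\ket0$. Each $\nu_{h_r}$ is a
nonnegative polynomial in $(Z,\bar Z)$ that is nonzero at unitary $Z$, so it
is positive almost everywhere.

A block acts as the identity on the earlier archive systems. Hence
$\|\psi_x(Z)\|^2\le\prod_r\|K_{y_r|h_r}(Z)\|_2^2$. Dividing by $\NN_x(Z)$ and
summing over the $y_r$, from the last block to the first, proves
Eq.~\eqref{eq:subprob}.

Now fix $(a,x)$ and recall that $\Delta$ is independent of this pair. Apply
Lemma~\ref{lem:growth} to each of the $2^q$ basis vectors of $\MM$. With
Jensen's inequality this gives
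\begin{equation}
\E_\Delta\ln\nu_{h_r}(U_a^\dagger+\Delta)\le q\ln2+8\sigma^2n_r(n+2d),
\end{equation}
and the term $q\ln2$ is absent for the first block. There are at most $N/n$
other blocks, so
\begin{equation}
\E\ln\NN_x(Z)\le N\Big(\frac qn+8\sigma^2(n+2d)\Big)
\le N(9\sigma\sqrt q+20\sigma^2d).
\end{equation}
Together with Eq.~\eqref{eq:gibbs}, this proves the lemma.
\end{proof}

\subsection{Technical lemmas}

A coherent retrieval need not produce an estimate of $U$. However, the stored
states are pure given the record, and this allows us to extract an estimate at
the cost of a factor of two. We use the pretty good measurement, in the spirit
of~\cite{barnum,mishra}.

\begin{lemma}\label{lem:estimate}
Let $a$ be uniform and let the box be $\PP_{U_a}$, where $U_1,\dots,U_M$ are
unitary. There is a record-dependent measurement of the memory and the
archive, with outcome $\hat a\in\{1,\dots,M\}$, such that
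\begin{equation}
\E\big[1-\FF_d(\PP_{U_a},\PP_{U_{\hat a}})\big]
\le2\,\E\big[1-\FF_d(\PP_{U_a},\QQ_{U_a})\big].
\end{equation}
\end{lemma}

\begin{proof}
We use a form of the Araki--Yamagami inequality~\cite{araki}. For any matrix
$T$, with $|T|=(T^\dagger T)^{1/2}$, and Hermitian matrices $R,\Pi$ of
matching sizes,
\begin{equation}\label{eq:araki}
\big\|[\,|T|,\Pi\,]\big\|_2^2\le2\|RT-T\Pi\|_2^2 .
\end{equation}
To verify it, let
$H=\left(\begin{smallmatrix}0&T\\T^\dagger&0\end{smallmatrix}\right)$. In an
eigenbasis of $H$, the bound $\big||s|-|t|\big|\le|s-t|$ gives
$\|[\,|H|,R\oplus\Pi\,]\|_2^2\le\|[H,R\oplus\Pi]\|_2^2=2\|RT-T\Pi\|_2^2$.
Since $|H|=|T^\dagger|\oplus|T|$, Eq.~\eqref{eq:araki} follows.

Fix a record $x$, with retrieval effects $R_i$. Put
$\psi_a=\psi_x(U_a^\dagger)$ and $\Psi=\sum_a\ketbra{\psi_a}{a}$. Let
$\Psi=J|\Psi|$ be the polar decomposition, with $J$ a partial isometry. We
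measure the effects $J\ketbra{a'}J^\dagger$, completed arbitrarily on the
orthogonal complement of the range of $\Psi$. Then
$\Pr(x,\hat a=a'\mid a)=\big|\,|\Psi|_{a'a}\big|^2$.

Apply Eq.~\eqref{eq:araki} with $T=\Id_d\otimes\Psi$, $R=R_i$ and
$\Pi=\Pi_i\coloneqq\sum_aP_{U_a,i}\otimes\ketbra a$, and sum over $i$. The
left-hand side becomes
\begin{equation}
\sum_{a,a'}\big|\,|\Psi|_{a'a}\big|^2\sum_i\|P_{U_a,i}-P_{U_{a'},i}\|_2^2
=2d\sum_{a,a'}\Pr(x,a'\mid a)\big(1-\FF_d(\PP_{U_a},\PP_{U_{a'}})\big).
\end{equation}
For the right-hand side let $\xi_{a,j}=U_a\ket j\otimes\psi_a$. Using
$R_i^2\le R_i$ and $(\Id-R_j)^2\le\Id-R_j$, we get
\begin{equation}
\sum_i\|R_iT-T\Pi_i\|_2^2=\sum_{a,i,j}\|(R_i-\delta_{ij}\Id)\xi_{a,j}\|^2
\le2\sum_{a,j}\bra{\xi_{a,j}}(\Id-R_j)\ket{\xi_{a,j}} .
\end{equation}
Summed over $x$, the last expression equals
$2d\sum_a\big(1-\FF_d(\PP_{U_a},\QQ_{U_a})\big)$. Dividing by $2dM$ completes
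the proof.
\end{proof}

We also need a standard packing.

\begin{lemma}\label{lem:packing}
There are universal constants $c_1,\delta_*>0$ with the following property.
For $d\ge2$ and $0<\delta\le\delta_*$ there are $M\ge2$ unitary matrices $U_a$
such that $\ln M\ge d^2/144$, $\|U_a-\Id\|_\infty\le\delta$, and
$1-\FF_d(\PP_{U_a},\PP_{U_{a'}})\ge c_1\delta^2$ for $a\ne a'$.
\end{lemma}

\begin{proof}
Let $k=\lfloor d/2\rfloor\ge d/3$. By (S1) there is a universal $C_4$ such
that at least half of the $k\times k$ sign matrices $\Sigma$ satisfy
$\|\Sigma\|_\infty\le C_4\sqrt k$. Among these, choose a maximal family
$\Sigma_1,\dots,\Sigma_M$ that contains a pair $\pm\Sigma$ and has pairwise
Hamming distances greater than $k^2/4$. By Hoeffding's inequality, a Hamming
ball of radius $k^2/4$ contains at most a fraction $e^{-k^2/8}$ of all sign
matrices. Thus $M\ge\max\{2,e^{k^2/8}/2\}$. Hence $M^2\ge e^{k^2/8}$ and
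$\ln M\ge d^2/144$.

Let
$A_a=(C_4\sqrt k)^{-1}
\left(\begin{smallmatrix}0&\Sigma_a\\-\Sigma_a^\top&0\end{smallmatrix}\right)$,
padded with a zero row and column if $d$ is odd, and put $U_a=e^{\delta A_a}$.
Then $\|A_a\|_\infty\le1$, so $\|U_a-\Id\|_\infty\le\delta$. For $a\ne a'$ the
matrix $A_{a'}-A_a$ has zero diagonal and Hilbert--Schmidt norm at least
$\sqrt{2k}/C_4$. By Taylor's formula,
$\|U_a^\dagger U_{a'}-\Id-\delta(A_{a'}-A_a)\|_\infty\le2\delta^2$. For small
$\delta_*$, the off-diagonal part of $U_a^\dagger U_{a'}$ therefore has
Hilbert--Schmidt norm at least
$\delta\sqrt{2k}/C_4-2\delta^2\sqrt d\ge\delta\sqrt{c_1d}$. The square of that
norm equals $d\big(1-\FF_d(\PP_{U_a},\PP_{U_{a'}})\big)$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm}}

Decrease $\delta_*$ if necessary, so that $\sqrt{720}\,\delta_*\le1/16$. Let
$\LL$ be a scheme with $q$ qubits of working memory, and put
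$\varepsilon=1-\FF_d^{\rm avg}(\LL)$. If $20\varepsilon/c_1\ge\delta_*^2$, we
are done, because $\EE\le1$. Otherwise take any $\delta$ with
$20\varepsilon/c_1<\delta^2\le\delta_*^2$, and take the family from
Lemma~\ref{lem:packing}.

By the invariance of the Haar measure, there is a unitary $V$ such that the
mean infidelity of $\LL$ over the measurements $\PP_{VU_a}$ is at most
$\varepsilon$. Replace $U_a$ with $VU_a$. This preserves the pairwise
fidelities and gives $\|U_a-V\|_\infty\le\delta$.

The estimate from Lemma~\ref{lem:estimate} satisfies
$\Pr(\hat a\ne a)\le2\varepsilon/(c_1\delta^2)\le1/10$. The binary entropy of
$1/10$ is less than $\frac12\ln2\le\frac12\ln M$. For $X=(x,\hat a)$, Fano's
inequality therefore gives
\begin{equation}
I(a:X)\ge\tfrac9{10}\ln M-\tfrac12\ln M\ge d^2/360 .
\end{equation}
Now apply Lemma~\ref{lem:information} with $\sigma^2=720\delta^2/d$. Its first
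term equals $d^2/720$, and we obtain
\begin{equation}
d^2\le CN\big(\delta\sqrt{q/d}+\delta^2\big)\quad\text{if }q\le d,\qquad\qquad
d^2\le CN\delta\quad\text{for every }q .
\end{equation}
For $q\le d$, one of the two terms on the right is at least $d^2/2$. So either
$\delta^2\ge cd^2/N$, or $q\ge1$ and $\delta^2\ge cd^5/(qN^2)$. For $q>d$ the
second inequality gives $\delta^2\ge cd^4/N^2$. In every case
$\delta^2\ge c\,\EE(d,N,q)$. Letting $\delta^2$ decrease to
$20\varepsilon/c_1$ gives $\varepsilon\ge c\,\EE(d,N,q)$. Together with
Appendix~\ref{app:lower}, this proves Theorem~\ref{thm}. \qed

\end{document}
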